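\documentclass[12pt,notitlepage]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo,booktabs,enumitem,microtype}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\setlist[enumerate]{itemsep=3pt,topsep=5pt}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\N}{\mathrm N}
\newcommand{\V}{\mathrm V}

\begin{document}
\title{Stable matching under divided regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A setwise stable outcome is known to exist when one regulator signs every agreement and all other agents satisfy hereditary individual rationality. We determine exactly which market structures share this guarantee, for any designated set of agents who are exempt from that preference condition. The agents must split into sectors that are linked without cycles. Each sector either has its own regulator or has two classes of agreements, with each member signing at most one of each. An exempt agent must belong to a regulated sector and sign all of its agreements. The same characterization holds in finite-contract markets, in quasilinear markets, and in markets with transfers whose utilities are continuous, nondecreasing in money, and subject to finite willingness to pay.
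\end{abstract}

\section{Introduction}\label{sec:introduction}

Regulatory authority is usually divided. Regional agencies approve local projects, cooperate on joint ones, and leave some dealings unsupervised. Whether such a market has a stable outcome depends on who must sign what.

\citet{H26} settles the case of undivided authority. An agent satisfies \textbf{hereditary individual rationality} (HIR) if a bundle of contracts that it is willing to keep remains so after any of its contracts are removed. Huang proves that a setwise stable outcome exists when a single regulator signs every agreement and all other agents satisfy HIR. The result holds with finitely many contracts and, under continuity and finite willingness to pay, with continuous transfers. Its proof lets the regulator select an outcome, and so it is unavailable once some agreement escapes that regulator.

We replace the universal regulator with a necessary and sufficient condition. Fix the possible agreements and their signatories. Designate any set of \emph{unrestricted} agents, and require HIR of the remaining, \emph{ordinary} agents. We call this structure \textbf{sectoral} if the agents can be divided into sectors, linked by agreements without forming a cycle, such that every sector is of one of two kinds. In a \emph{regulated} sector, some member signs all agreements in which the sector takes part, and so does each unrestricted member. In a \emph{two-track} sector, all members are ordinary, the agreements fall into two classes, and each member signs at most one of each class. Huang's market consists of one regulated sector.

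Our main result, Proposition~\ref{prop:main}, states that a setwise stable outcome exists for all such preference profiles if and only if the structure is sectoral. The equivalence holds in three settings: finite-contract markets with indifferences; markets with transfers in which utilities are continuous, nondecreasing in money, and subject to finite willingness to pay; and quasilinear markets. Thus a change from fixed terms to flexible prices, with or without income effects, leaves the set of safe structures unchanged. The condition can be checked on the biconnected components of a single graph. Monotonicity in money is used only for two-track sectors and for sectors with several unrestricted agents, so our existence result for transfers contains Huang's in full. We do not characterize the safe structures for utilities that may decrease in money.

The characterization also explains when a universal regulator is indispensable. If every coalition that can sign one agreement can sign a second one, then each connected part of the market must have a common signatory. We illustrate the general condition with regional authorities: two authorities can safely share one project, whereas a second shared project can destroy existence.

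We also extend Huang's result on \textbf{deletion alignment} (DEL), under which a regulator endorses an agent's profitable deletions. In finite-contract markets, DEL can replace HIR within each regulated sector. For a single regulator and continuous transfers, \citet[Remark~2]{H26} leaves open whether the regulator's optimum is attained under DEL. We show that continuity and finite willingness to pay suffice.

The closest earlier characterization is due to \citet{BH21}. They restrict no agent's preference and use acyclicity and no-crossing conditions to describe the venture structures that guarantee existence under several stability concepts, including setwise stability. The case of our result with finitely many contracts and no ordinary agents addresses their question, and we claim no novelty for it. Our contribution concerns structures with ordinary agents and markets with transfers. For partitioning games, related structural conditions appear in \citet{KW82} and \citet{LOW92}; see also \citet{BG96} on kernels. In those games each agent joins one coalition, whereas an agent here may keep some contracts while replacing others. \citet{H22} gives a sufficient hypergraph condition for many-to-one matching. \citet{RY20} and \citet{H23} obtain multilateral existence results by restricting preferences instead of structure.

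Several of our tools are adapted from earlier work. Selection by a regulator and the use of HIR to bound transfers come from \citet{H26}. The passage up and down a tree follows the hierarchical procedure of \citet{D04}. With fixed terms, a two-track sector reduces to finding a kernel in a bipartite digraph (\citealp{R53}), for which we use a fixed-point argument familiar from \citet{A00} and \citet{F03}. With transfers, we convexify demand and then round, as in \citet{DKM01} and \citet{BJKT23}. Treating two classes of agreements in opposite ways is the device of \citet{SY06}, which \citet{H25} applies to cross-side substitutes. That equilibrium prices exclude group deviations is a standard argument (e.g., \citealp{HKNOW13}). Our first counterexample is the voting cycle of \citet{N79}, and the graphs that survive our counterexamples belong to the class studied by \citet{M76} and \citet{BF84}.

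We proceed as follows. Section~\ref{sec:framework} states the characterization and shows how sectors are linked. Section~\ref{sec:ntu} treats finite-contract markets and the application to regional authorities. Section~\ref{sec:tu} treats continuous transfers and quasilinear utilities. Section~\ref{sec:del} turns to deletion alignment. The appendix contains the longer proofs.

\section{Framework}\label{sec:framework}

\subsection{Preliminaries}

A \textbf{market structure} consists of a finite set $I$ of agents, a possibly empty subset $R\subseteq I$ of \textbf{unrestricted} agents, and a finite set $\Omega$ of agreements. Agents in $J=I\setminus R$ are \textbf{ordinary}. Agreement $w$ has signatories $\N(w)\subseteq I$, with $|\N(w)|\ge2$, and we say that these agents \emph{sign} $w$. Distinct agreements may have the same signatories. For $\Psi\subseteq\Omega$ and $G\subseteq I$, put
\[
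 \Psi_i=\{w\in\Psi:i\in\N(w)\},\qquad
 \Omega_G=\bigcup_{i\in G}\Omega_i,\qquad
 \N(\Psi)=\bigcup_{w\in\Psi}\N(w).
\]
Subsets of $\Omega_i$ are the \textbf{portfolios} of agent $i$.

Payments lie in a set $\T$. A \textbf{finite-contract market} has $\T=\{0\}$, and a \textbf{market with continuous transfers} has $\T=\R$. A contract is an agreement $w$ together with payments $t_i^w\in\T$, $i\in\N(w)$, that sum to zero. When $\T=\{0\}$, we identify contracts with agreements. An \textbf{outcome} $Y$ is a set of contracts with at most one contract per agreement, and agent $i$'s \textbf{bundle} $Y_i$ consists of those it signs.

Write $t_i(\Psi)=\sum_{w\in\Psi_i}t_i^w$. If $Y$ executes the agreements in $\Psi$, agent $i$ obtains utility
\[
 \V_i(\Psi_i,-t_i(\Psi))\in\R\cup\{-\infty\},
 \qquad\text{where }\V_i(\varnothing,0)\in\R.
\]
With $\T=\{0\}$, this represents any complete and transitive preference $\succeq_i$. With $\T=\R$, we always impose the \textbf{monetary conditions} of \citet{H26} on every agent $i$ and portfolio $\Phi$:
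\begin{enumerate}
 \item \textbf{Continuity:} $z\mapsto\exp\V_i(\Phi,z)$ is continuous, where $\exp(-\infty)=0$.
 \item \textbf{Finite willingness to pay:} there is $b\ge0$ such that $\V_i(\Phi,-P)<\V_i(\varnothing,0)$ for all $P>b$.
\end{enumerate}
We use one bound $b$ for all agents and portfolios. An agent is \textbf{monotone} if each $\V_i(\Phi,\cdot)$ is nondecreasing. Utility is \textbf{quasilinear} if $\V_i(\Phi,z)=\mathrm v_i(\Phi)+z$ for a valuation $\mathrm v_i$ with values in $\R\cup\{-\infty\}$.

\subsection{Setwise stability}

A bundle is \textbf{individually rational} for an agent who weakly prefers it to each of its subsets. An outcome is individually rational if all its bundles are. An agent satisfies \textbf{HIR} if all subsets of its individually rational bundles are individually rational. Under quasilinear utility, HIR holds exactly when $\mathrm v_i$ is submodular \citep[Proposition~7]{H26}. We use the blocking convention of \citet{EO06}, \citet{KW09}, \citet{BH21}, and \citet{H26}.

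\begin{definition}[Setwise stability]
An outcome $Y^*$ \textbf{setwise blocks} $Y$ if $Y^*\setminus Y$ is nonempty and every agent $i$ who signs a contract in $Y^*\setminus Y$ strictly prefers $Y_i^*$ to $Y_i$ and finds $Y_i^*$ individually rational. An individually rational outcome that is not setwise blocked is \textbf{setwise stable}.
\end{definition}

Two bounds will be used repeatedly. In an individually rational bundle, any agent pays at most $b$ in total. An agent satisfying HIR also pays at most $b$ in each contract, because each single contract of the bundle is individually rational.

\subsection{Sectoral structures}\label{subsec:sectors}

\begin{definition}[Sectors]\label{def:sectors}
Let $G\subseteq I$ be a nonempty group.
\begin{enumerate}[label=(\roman*)]
 \item $G$ is \textbf{regulated} if some member $r_G$, called its regulator, signs every agreement in $\Omega_G$, and every unrestricted member of $G$ does so too.
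 \item $G$ is \textbf{two-track} if $G\subseteq J$ and $\Omega_G$ is the disjoint union of sets $L$ and $L'$ such that each member signs at most one agreement in $L$ and at most one in $L'$.
\end{enumerate}
The \textbf{link graph} of a partition of $I$ is the bipartite graph that joins each group $G$ to the agreements in $\Omega_G$. A partition is \textbf{sectoral} if its link graph has no cycle and each of its groups, called \textbf{sectors}, is regulated or two-track. A structure is sectoral if it admits such a partition.
\end{definition}

The \textbf{agreement graph} $\Gamma$ has vertex set $\Omega$ and joins two agreements when they have a common signatory. A \textbf{cell} is a maximal connected subgraph of $\Gamma$ that has at least two vertices and no cut vertex of its own.\footnote{Graph theory calls these subgraphs blocks. We reserve that word for deviations.} Cells are induced subgraphs, and we identify them with their vertex sets. Every clique with at least two vertices lies in exactly one cell, and the graph joining each cell to its vertices has no cycle.

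\begin{proposition}[Characterization]\label{prop:main}
\normalfont
For any market structure, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
 \item The structure is sectoral.
 \item Every cell $B$ satisfies at least one of the following conditions:
 \begin{enumerate}[label=(b\arabic*)]
  \item some agent signs all agreements in $B$, as does every unrestricted agent who signs two of them;
  \item $B$ is bipartite, and no unrestricted agent signs two agreements in $B$.
 \end{enumerate}
 \item A setwise stable outcome exists in every finite-contract market in which the ordinary agents satisfy HIR.
 \item A setwise stable outcome exists in every market with continuous transfers in which all agents are monotone and satisfy the monetary conditions and the ordinary agents satisfy HIR.
 \item A setwise stable outcome exists in every quasilinear market in which the ordinary agents have submodular valuations.
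\end{enumerate}
The equivalence also holds if (c) is confined to strict preferences.
\end{proposition}

We first derive (a) from (b). If $|\Omega_i|\ge2$, then $\Omega_i$ is a clique and lies in a unique cell. Let $G_B$ collect the agents assigned in this way to cell $B$. Each edge of $B$ comes from a member of $G_B$, so $\Omega_{G_B}=B$. Under (b1), the group $G_B$ is regulated. Under (b2), it is two-track, with $L$ and $L'$ the two sides of $B$. Each remaining agent signs at most one agreement and forms a regulated group by itself. The link graph is the cell--vertex graph with some leaves and isolated vertices added, so it has no cycle.

Propositions~\ref{prop:finite} and~\ref{prop:transfers} below show that (a) implies (c) and (d). Statement (e) is a special case of (d). Lemma~\ref{lem:obstruction} and Propositions~\ref{prop:finite-none} and~\ref{prop:quasi-none} show that (e) and the strict-preference version of (c) each imply (b). Together these results prove Proposition~\ref{prop:main}.

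\begin{corollary}[When a common regulator is necessary]
\normalfont
Suppose each agreement has a twin, that is, another agreement with the same signatories. Then (c), (d), and (e) hold if and only if, in each connected component of $\Gamma$, some agent signs every agreement, as does each unrestricted agent who signs any of them.
\end{corollary}

Indeed, a twin can replace any vertex on a path, so each component is a cell. A component with two vertices is a pair of twins and satisfies (b1). A larger component contains a triangle, which excludes (b2). Finally, an agent who signs one agreement of a component signs two.

\subsection{The linking principle}\label{subsec:linking}

We solve each sector separately while recording what it can pay to the rest of the market. A \textbf{plan} for a group $G$ is a pair $(\Psi,\mathbf t)$, where $\Psi\subseteq\Omega_G$ and $t_i^w\in\T$ for $w\in\Psi$ and $i\in G\cap\N(w)$. The group's payment
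\[
 t_G^w=\sum_{i\in G\cap\N(w)}t_i^w
\]
need not be zero. Since $|\N(w)|\ge2$, each member's portfolio and payments are those of some bundle. Utility, individual rationality, and HIR therefore apply to plans.

A \textbf{deviation} from $(\Psi,\mathbf t)$ is a plan $(\hat\Psi,\hat{\mathbf t})$ together with a nonempty set $Z\subseteq\hat\Psi$ of agreements that are signed anew. The agreements in $\hat\Psi\setminus Z$ must belong to $\Psi$ and keep their payments. Every member of $G\cap\N(Z)$ must be strictly better off and receive an individually rational bundle. An agreement in $Z$ may belong to $\Psi$, even with unchanged payments, because its terms may have changed only for agents outside $G$.

An \textbf{environment} for $G$ specifies at most one agreement $e\in\Omega_G$, called the \textbf{link}, and a set $Q^w\subseteq\T$ for every other $w\in\Omega_G$. Each $Q^w$ is closed and bounded above, and may be empty. It lists the total payments that the signatories outside $G$ offer for $w$. A plan or deviation is \textbf{funded} if $-t_G^w\in Q^w$ for each of its agreements $w$ other than the link.

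\begin{definition}[Solvable groups]\label{def:solvable}
A group $G$ is \textbf{solvable} if, in every environment, there are
\begin{itemize}
 \item a set $S\subseteq\T$, closed and bounded above, and empty if there is no link;
 \item a funded, individually rational plan $y^\circ$ that omits the link; and
 \item for each $P\in S$, a funded, individually rational plan $y^P$ that executes $e$ with $t_G^e=P$,
\end{itemize}
such that every funded deviation from any of these plans has $e\in Z$ and $\hat t_G^e\in S$. Without a link, this means that $y^\circ$ has no funded deviation.
\end{definition}

\begin{lemma}[The linking principle]\label{lem:linking}
\normalfont
If $I$ has a partition into solvable groups whose link graph has no cycle, then a setwise stable outcome exists.
\end{lemma}

Root each tree of the link graph at a group. The link of any other group is its parent agreement. Working up from the leaves, set
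\[
 Q^w=\sum_{H\text{ a child of }w}S_H,
\]
where $S_H$ is the set supplied by Definition~\ref{def:solvable} for $H$, and an empty sum is $\{0\}$. This set is bounded above. It is closed because finitely many sequences that are bounded above and have a convergent sum are all bounded.

Now work down from the roots, each of which adopts its plan $y^\circ$. Suppose $G$ has adopted a plan and $w$ is a child of $G$. If the plan omits $w$, every child $H$ of $w$ adopts $y_H^\circ$. Otherwise, write $-t_G^w=\sum_HP_H$ with $P_H\in S_H$, and let $H$ adopt $y_H^{P_H}$. The plans agree on which agreements are executed, and payments balance. They define an individually rational outcome $Y$.

Suppose $Y^*$ setwise blocks $Y$. Let $Z$ be the set of agreements of the contracts in $Y^*\setminus Y$, and call $G$ \emph{active} if $Z\cap\Omega_G\ne\varnothing$. We claim that every active group has a link, that this link belongs to $Z$, and that the group's payment for it in $Y^*$ belongs to $S_G$. Assume the claim for all groups below an active group $G$. The restriction of $Y^*$ to $G$, with the set $Z\cap\Omega_G$, is a deviation. Consider a child $w$ of $G$ that is executed in $Y^*$. If $w\notin Z$, its payments are unchanged. If $w\in Z$, every child $H$ of $w$ is active and pays an amount in $S_H$, so balance gives $-\hat t_G^w\in Q^w$. The deviation is thus funded, and Definition~\ref{def:solvable} yields the claim for $G$.

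By the claim, the group above an active group is active. Some root is therefore active, although a root has no link. This contradiction proves the lemma.

For regulated groups, we adapt the selection argument of \citet{H26}. Fix an environment, and let $\mathcal P$ be the set of funded, individually rational plans. It contains the empty plan. Let $u^\circ$ be the supremum of the regulator's utility over plans in $\mathcal P$ that omit the link, and define
\begin{equation}\label{eq:S}
 S=\{t_G^e:(\Psi,\mathbf t)\in\mathcal P\text{ executes }e
 \text{ and gives }r_G\text{ utility at least }u^\circ\}.
\end{equation}
Put $S=\varnothing$ if there is no link.

\begin{lemma}[Selection in a regulated group]\label{lem:selection}
\normalfont
Let $G$ be regulated, and let its ordinary members satisfy HIR. Suppose $y^\circ$ attains $u^\circ$ and, for each $P\in S$, the plan $y^P$ maximizes the regulator's utility among plans in $\mathcal P$ that execute $e$ with $t_G^e=P$. Then every funded deviation from these plans has $e\in Z$ and $\hat t_G^e\in S$.
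\end{lemma}

A member outside $\N(Z)$ does not sign all of $\Omega_G$ and is therefore ordinary. It only loses contracts, so its bundle stays individually rational. Hence a funded deviation belongs to $\mathcal P$. The regulator lies in $\N(Z)$ and initially obtains at least $u^\circ$, so the deviation gives it more than $u^\circ$. The deviation must then execute $e$, with $\hat t_G^e\in S$. If $e\notin Z$, the initial plan is $y^P$ with $P=\hat t_G^e$, and the deviation contradicts the choice of $y^P$.

\section{Finite-contract markets}\label{sec:ntu}

In this section, $\T=\{0\}$, and a plan is simply a set of agreements.

\subsection{Existence}

\begin{proposition}[Existence in finite-contract markets]\label{prop:finite}
\normalfont
If the structure is sectoral and the ordinary agents satisfy HIR, a setwise stable outcome exists.
\end{proposition}

By Lemma~\ref{lem:linking}, it suffices to show that each sector is solvable. There are finitely many plans, so Lemma~\ref{lem:selection} settles regulated sectors.

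Consider a two-track sector $G$ and an environment. Call $w\in\Omega_G$ \emph{usable} if $w=e$ or $Q^w\ne\varnothing$, and $\{w\}$ is individually rational for every member who signs it. Let $U$ be the set of usable agreements. For distinct $x,y\in U$, say that $y$ \emph{displaces} $x$ if some member $i$ signs both, $\{x,y\}$ is not individually rational for $i$, and $\{y\}\succeq_i\{x\}$. Displacement occurs only between $L$ and $L'$.

Fix $E\subseteq U$. For $A\subseteq E\cap L$, let $\mathrm f(A)$ contain the elements of $E\cap L'$ that no element of $A$ displaces. Define $\mathrm g$ on subsets of $E\cap L'$ symmetrically. Both maps reverse inclusion, so $\mathrm g\circ\mathrm f$ is monotone and has a fixed point $A$. The set $\Psi(E)=A\cup\mathrm f(A)$ consists exactly of the elements of $E$ that no element of $\Psi(E)$ displaces. It is funded. It is also individually rational: if a member held a pair that is not individually rational, one element of the pair would displace the other.

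We claim that no funded deviation from $\Psi(E)$ has $Z\subseteq E$. If $Z\subseteq\Psi(E)$, every member ends with a subset of its individually rational bundle and cannot gain. Otherwise, some $z\in Z$ is displaced by an element $y\in\Psi(E)$ through a member $i$. This member initially holds $\{y\}$. Its final bundle is individually rational and contains $z$, so it equals $\{z\}$. Since $\{y\}\succeq_i\{z\}$, the member does not gain. This proves the claim.

By HIR, every funded deviation has $Z\subseteq U$. Hence $\Psi(U)$ has no funded deviation. If $\Psi(U)$ omits the link, take $S=\varnothing$ and $y^\circ=\Psi(U)$. Otherwise, take $S=\{0\}$, $y^0=\Psi(U)$, and $y^\circ=\Psi(U\setminus\{e\})$. The claim forces every funded deviation from $y^\circ$ to have $e\in Z$. Thus $G$ is solvable.

\subsection{Obstructions}\label{subsec:obstructions}

\begin{definition}[Obstructions]\label{def:obstruction}
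An \textbf{obstruction} is a list $O=(w_1,\ldots,w_k)$ of distinct agreements of one of the following types.
\begin{enumerate}
 \item The agreements are pairwise adjacent in $\Gamma$, but no agent signs all of them.
 \item They form a cycle of odd length $k\ge5$ with no chord, except possibly $w_kw_2$.
 \item $k=4$, the agreements $w_2$ and $w_4$ are not adjacent, an agent $a$ signs $w_1,w_2,w_3$, and an agent $c$ signs $w_1,w_3,w_4$.
 \item $k=3$, an agent $a$ signs all three agreements, and an unrestricted agent $c$ signs $w_1$ and $w_3$ but not $w_2$.
 \item They form a chordless cycle of even length $k\ge4$, and an unrestricted agent $c$ signs $w_1$ and $w_k$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:obstruction}
\normalfont
A structure without obstructions satisfies Proposition~\ref{prop:main}(b).
\end{lemma}

An obstruction may have many signatories besides $a$ and $c$, and each of them can veto a block. Our counterexamples assign preferences to all of them. Call a portfolio \textbf{admissible} if it is contained in $O$ and obeys the restriction below.
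\begin{center}
\begin{tabular}{@{}cl@{}}
\toprule
Type & Restriction\\
\midrule
1 & No agent holds two agreements.\\
2 & No agent holds both $w_j$ and $w_{j+1}$, with indices modulo $k$.\\
3 & Agent $a$ holds at most two agreements; $c$ does not hold $w_4$ with $w_1$ or $w_3$.\\
4 & Agent $a$ holds at most two agreements; $c$ holds $w_3$ only together with $w_1$.\\
5 & No agent holds both $w_j$ and $w_{j+1}$ for $j<k$; $c$ holds $w_k$ only together with $w_1$.\\
\bottomrule
\end{tabular}
\end{center}
Admissibility is preserved under taking subsets, except for the unrestricted agent $c$ in types 4 and~5. In these two types, $c$ signs exactly two agreements of $O$. Call $\Psi\subseteq\Omega$ \textbf{feasible} if every $\Psi_i$ is admissible. Abbreviating $\{w_1,w_2\}$ to $12$, and so on, the feasible sets are
\begin{equation}\label{eq:feasible}
 \text{the subsets of }12,\ 13,\ 23,\ 24\ \text{ in type 3};
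 \qquad
 \varnothing,\ 1,\ 2,\ 12,\ 13\ \text{ in type 4}.
\end{equation}
In both cases, one agreement can be added to any nonmaximal feasible set without losing feasibility.

\begin{proposition}[Nonexistence in finite-contract markets]\label{prop:finite-none}
\normalfont
If the structure has an obstruction, there are strict preferences, satisfying HIR for all ordinary agents, under which no outcome is setwise stable.
\end{proposition}

We give each agent positive weights on $O$. In types 1--3, read indices modulo $k$. Each agent fails to sign some $w_m$, and it gives weight $\ell$ to $w_{m+\ell}$ for $\ell=1,\ldots,k$. An agent who signs both $w_{j-1}$ and $w_j$ then weights $w_j$ more heavily. In types 4 and~5, every agent gives weight $j$ to $w_j$.

Each agent ranks admissible portfolios by total weight, places the others below $\varnothing$, and breaks all ties arbitrarily. Its individually rational bundles are exactly the admissible ones, so ordinary agents satisfy HIR. A feasible set that omits $w_j$ is blocked by adding $w_j$, with or without dropping $w_{j-1}$, whenever the result is admissible for the signatories of $w_j$. In types 4 and~5, nothing is dropped when $j=1$. This rule blocks every feasible set, as follows.

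\emph{Type 1.} The empty set is blocked by any singleton, and $\{w_j\}$ is blocked by $\{w_{j+1}\}$.

\emph{Type 2.} If both $w_j$ and $w_{j+1}$ are absent, we can add $w_j$ and drop $w_{j-1}$. A stable set would thus contain exactly one of each consecutive pair, which is impossible on an odd cycle.

\emph{Type 3.} Nonmaximal sets are blocked by an addition. In the cycle
\[
 12\to13\to23\to24\to12,
\]
each set is blocked by the next.

\emph{Type 4.} Nonmaximal sets are blocked by an addition, and $12$ is blocked by $13$. The set $13$ is blocked by $23$, because $c$ does not sign $w_2$ and cannot object.

\emph{Type 5.} As in type 2, a stable set contains exactly one of $w_j$ and $w_{j+1}$ for each $j<k$. Dropping $w_1$ in order to add $w_2$ is permitted because $c$ does not sign $w_2$. Since $k$ is even, the set contains exactly one of $w_1$ and $w_k$, and feasibility forces this to be $w_1$. Adding $w_k$ and dropping $w_{k-1}$ then blocks it.

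\subsection{Application: regional authorities}

Consider several regions, each with an unrestricted authority and at least three ordinary firms. Any group of firms in a region may propose local projects, which the region's authority must sign. Suppose that every pair of firms in a region has such a project. The firms may, for instance, have the convex workload costs of \citet{H26}, which imply HIR.

A joint project is signed by several authorities and by any firms from their regions. If the graph joining regions to their joint projects has no cycle, the regions form a sectoral partition, and a setwise stable outcome exists. No agent signs every agreement, so the theorem of \citet{H26} does not apply. Nor could a result for unrestricted preferences apply, since (b) fails when the firms are unrestricted.

Suppose instead that there are two regions with two joint projects. Then $\Gamma$ is a single cell, it contains a triangle, and its agreements have no common signatory. Existence fails for some preferences, even when both authorities satisfy HIR.

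Some unsupervised cycles are harmless. Arrange $m\ge3$ regions in a ring, with no joint projects. Let region $j$ have one project $w_j$ that involves outside contractors, and let an ordinary contractor sign $w_j$ and $w_{j+1}$, with indices modulo $m$. If $m$ is even, the contractors form a two-track sector and existence is guaranteed. If $m$ is odd, $w_1,\ldots,w_m$ is an obstruction of type 1 or~2.

\section{Markets with continuous transfers}\label{sec:tu}

In this section, $\T=\R$.

\subsection{Existence}

\begin{proposition}[Existence with income effects]\label{prop:transfers}
\normalfont
Fix a sectoral partition. Suppose all agents satisfy the monetary conditions and the ordinary agents satisfy HIR. Suppose also that the following agents are monotone:
\begin{enumerate}[label=(\roman*)]
 \item the members of each sector that is not regulated;
 \item the unrestricted members of each sector that has at least two unrestricted members.
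\end{enumerate}
Then a setwise stable outcome exists.
\end{proposition}

With the single sector $I$ and $R=\{r\}$, no agent needs to be monotone, and we recover the existence theorem of \citet[Proposition~4]{H26}. The general case needs two further steps.

First, individually rational payments in a regulated sector may be unbounded. Two unrestricted agents can exchange offsetting sums under agreements that neither wants separately. The next lemma replaces compactness of payments with convergence of each member's total payment.

\begin{lemma}[Limits of plans]\label{lem:limit}
\normalfont
Let $G$ be a regulated sector satisfying the assumptions of Proposition~\ref{prop:transfers}, and fix an environment. Let $(\Psi,\mathbf t^n)$ be a sequence in $\mathcal P$. If $\Psi$ contains the link, suppose that the group's payments for it converge to $P\in\R$. Then there is a plan $(\Psi,\mathbf t)\in\mathcal P$ such that, along a subsequence,
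\[
 t_i^n(\Psi)\to t_i(\Psi)\qquad\text{for every }i\in G,
\]
and $t_G^e=P$ if $\Psi$ contains the link.
\end{lemma}

There are finitely many sets $\Psi$. Applying the lemma to maximizing sequences shows that the plans $y^\circ$ and $y^P$ of Lemma~\ref{lem:selection} exist. The lemma and continuity also show that the set $S$ in \eqref{eq:S} is closed. It is bounded above because every plan in $\mathcal P$ that executes $e$ satisfies
\[
 t_G^e=\sum_{i\in G}t_i(\Psi)+\sum_{w\in\Psi\setminus\{e\}}(-t_G^w)
 \le |G|\,b+\sum_{w\in\Psi\setminus\{e\}}\max Q^w.
\]
Regulated sectors are therefore solvable.

Second, a two-track sector has no regulator to select a plan. Prices take over this role.

\begin{lemma}[Two-track sectors with transfers]\label{lem:twotrack}
\normalfont
A two-track group is solvable if its members are monotone and satisfy HIR and the monetary conditions.
\end{lemma}

The proof uses one consequence of HIR: an agent who demands both $\{x,y\}$ and $\varnothing$ at given prices also demands $\{x\}$. This is enough to round a convexified equilibrium. Proposition~\ref{prop:transfers} now follows from Lemma~\ref{lem:linking}.

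\subsection{Quasilinear utilities}

Flexible prices let agents compensate a partner who would otherwise veto a block. They also let a partner hold enough surplus to make a block unaffordable. Neither effect rescues any obstruction.

\begin{proposition}[Nonexistence under quasilinear utilities]\label{prop:quasi-none}
\normalfont
If the structure has an obstruction, there are quasilinear utilities, with submodular valuations for all ordinary agents, under which no outcome is setwise stable.
\end{proposition}

The valuations in the proof are additive on the admissible portfolios of Section~\ref{subsec:obstructions} and equal $-\infty$ elsewhere. As in Proposition~\ref{prop:finite-none}, every block used in the proof signs just one new contract.

\section{Deletion alignment}\label{sec:del}

\subsection{Several regulators}

Let $G$ be a regulated sector with regulator $r_G$. Following \citet{H26}, we say that a member $i$ is \textbf{covered by DEL} if, for every outcome $Y$ and every $D\subseteq Y_i$,
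\[
 Y_i\setminus D\succ_iY_i
 \quad\Longrightarrow\quad
 Y_{r_G}\setminus D\succ_{r_G}Y_{r_G}.
\]
An outcome that is individually rational for $r_G$ is then individually rational for $i$.

\begin{proposition}[Deletion alignment in sectors]\label{prop:del-finite}
\normalfont
Consider a finite-contract market with a sectoral partition. Suppose each ordinary agent either satisfies HIR or belongs to a regulated sector and is covered by DEL. Then a setwise stable outcome exists.
\end{proposition}

In finite-contract markets, the argument for regulated sectors uses HIR only once, in Lemma~\ref{lem:selection}, to keep the bundles of members outside $\N(Z)$ individually rational. For a covered member, this follows instead from the individual rationality of the regulator's final bundle. The rest of the proof of Proposition~\ref{prop:finite} is unchanged. The case of one sector is \citet[Proposition~8]{H26}.

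\subsection{One regulator and continuous transfers}

\begin{proposition}[Attainment under deletion alignment]\label{prop:del-transfers}
\normalfont
Consider a market with continuous transfers in which an agent $r$ signs every agreement and all agents satisfy the monetary conditions. Suppose each agent other than $r$ satisfies HIR or is covered by DEL with regulator $r$. Then $r$'s utility attains a maximum over the individually rational outcomes, and every maximizer is setwise stable.
\end{proposition}

The proof also shows that DEL is a demanding condition when transfers are unbounded. If a covered agent takes part in an individually rational outcome, that outcome involves only the agent and the regulator.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:obstruction}}

A cell with two vertices satisfies (b1). Let $B$ be a larger cell. Since there is no obstruction of type 1, every clique has a common signatory.

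Suppose $B$ contains a triangle, and let $K$ be a maximal clique of $B$ with $|K|\ge3$. We show that $K=B$. A vertex $v\in B\setminus K$ has a nonneighbor $t\in K$. If it also had two neighbors $x,y\in K$, then $(x,t,y,v)$ would be an obstruction of type 3. Thus each vertex of $B\setminus K$ has at most one neighbor in $K$.

Assume $K\ne B$. Since $B$ is connected and has no cut vertex, each component of $B\setminus K$ has at least two neighbors in $K$. Choose a shortest path $p_1,\ldots,p_m$ in $B\setminus K$ whose ends are adjacent to distinct vertices $x$ and $y$ of $K$, respectively. Then $m\ge2$, and the path is chordless. No inner vertex has a neighbor in $K$: such a neighbor would differ from $x$ or from $y$ and give a shorter path. If $m$ is odd, $(x,p_1,\ldots,p_m,y)$ is a chordless odd cycle of length at least five. If $m$ is even, choose $u\in K\setminus\{x,y\}$. Then $(u,x,p_1,\ldots,p_m,y)$ is an odd cycle of length at least five whose only chord is $xy$. Both are obstructions of type 2.

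Hence $B=K$, and some agent signs all of $B$. An unrestricted agent who signs two agreements of $B$ but misses a third would produce an obstruction of type 4. So (b1) holds.

Now suppose $B$ has no triangle. A shortest odd cycle in $B$ would be chordless and of length at least five, hence of type 2. So $B$ is bipartite. If an unrestricted agent signed two agreements $x,y\in B$, the edge $xy$ would lie on a cycle of $B$, because $B$ is biconnected. A shortest such cycle is chordless and even, hence of type 5. So (b2) holds.

\subsection{Proof of Lemma~\ref{lem:limit}}

Consider the numbers $t_i^n(\Psi)$ for $i\in G$ and $-t_G^{w,n}$ for $w\in\Psi$ other than the link. Each is bounded above. Their sum is the payment for the link, or zero if $\Psi$ omits it, and so converges. All of them are therefore bounded. An ordinary member pays at most $b$ in each contract and has a bounded total, so each of its payments is bounded. Pass to a subsequence along which all these quantities converge.

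Let $U=G\cap R$. For every $w\in\Psi$, the sum $\sum_{i\in U}t_i^{w,n}$ converges. If $|U|\le1$, all payments converge. The limit is funded because the sets $Q^w$ are closed, and it is individually rational by continuity.

Suppose $|U|\ge2$. Every $i\in U$ is then monotone and has $\Psi_i=\Psi$. Give the ordinary members their limiting payments, at which they remain individually rational. Along a further subsequence, $t_i^n(\Phi)$ has a limit $g_{i,\Phi}\in[-\infty,\infty]$ for each $i\in U$ and $\Phi\subseteq\Psi$. For each $n$, consider the following system in the unknowns $(t_i^w)_{i\in U,\,w\in\Psi}$:
\begin{align*}
 \textstyle\sum_{i\in U}t_i^w&=\textstyle\sum_{i\in U}t_i^{w,n}
 &&(w\in\Psi),\\
 t_i(\Psi)&=t_i^n(\Psi)&&(i\in U),\\
 t_i(\Phi)&\ge\min\{t_i^n(\Phi),\,b+1\}
 &&(i\in U,\ \Phi\subseteq\Psi,\ g_{i,\Phi}>-\infty).
\end{align*}
It is solved by $\mathbf t^n$, and its right-hand sides converge to finite limits. The right-hand sides for which a fixed finite linear system is solvable form a finitely generated cone, which is closed. The limiting system therefore has a solution. Use it as the payments of $U$. The resulting plan is funded and has the required totals and link payment.

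It remains to check individual rationality for $i\in U$. Write $u^n=\V_i(\Psi,-t_i^n(\Psi))$ and $u=\V_i(\Psi,-t_i(\Psi))$. Then $u^n\to u\ge\V_i(\varnothing,0)$. Fix $\Phi\subseteq\Psi$.
\begin{itemize}
 \item If $g_{i,\Phi}\ge b+1$, then $t_i(\Phi)>b$, so $\V_i(\Phi,-t_i(\Phi))<\V_i(\varnothing,0)\le u$.
 \item If $-\infty<g_{i,\Phi}<b+1$, then $t_i(\Phi)\ge g_{i,\Phi}$. Monotonicity and continuity give $\V_i(\Phi,-t_i(\Phi))\le\lim_n\V_i(\Phi,-t_i^n(\Phi))\le u$.
 \item If $g_{i,\Phi}=-\infty$, then $t_i(\Phi)\ge t_i^n(\Phi)$ for large $n$. Hence $\V_i(\Phi,-t_i(\Phi))\le u^n$ for large $n$, and the limit is $u$.
\end{itemize}
No deletion is profitable, so the plan belongs to $\mathcal P$.

\subsection{Proof of Lemma~\ref{lem:twotrack}}

Fix an environment. Let $E$ consist of the link, if there is one, and the other agreements $w\in\Omega_G$ with $Q^w\ne\varnothing$. Funded plans use only agreements in $E$. For $w\in E$ other than the link, put $\beta^w=-\max Q^w$, so that every funded plan executing $w$ has $t_G^w\ge\beta^w$.

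Let $n_w=|G\cap\N(w)|$, and choose $M>b$ with $n_wM\ge\beta^w$ for all these $w$. If there is a link, set $\beta^e=P$ for a parameter $P\le n_eM$. The price set
\[
 \Pi=\Bigl\{(p_i^w)_{w\in E,\ i\in G\cap\N(w)}:
 p_i^w\le M,\ \ p_G^w=\beta^w\text{ for all }w\in E\Bigr\}
\]
is nonempty, compact, and convex. At $\mathbf p\in\Pi$, member $i$ \emph{demands} the portfolios that maximize $\V_i(\Phi,-p_i(\Phi))$ over $\Phi\subseteq E_i$. A demanded portfolio is individually rational at these prices. By HIR, it contains no $w$ with $p_i^w=M$. An \emph{equilibrium} is a pair $(\Psi,\mathbf p)$, with $\Psi\subseteq E$ and $\mathbf p\in\Pi$, such that each member $i$ demands $\Psi_i$. Its prices on $\Psi$ define a funded, individually rational plan.

\emph{Step 1: an equilibrium exists for every value of the parameter.}
Let $\Delta_i(\mathbf p)\subseteq[0,1]^{E_i}$ be the convex hull of the indicator vectors of the portfolios that $i$ demands. By continuity, $\Delta_i$ has a closed graph. Kakutani's theorem yields $\mathbf p\in\Pi$ and $\xi_i\in\Delta_i(\mathbf p)$, $i\in G$, such that $\mathbf p$ maximizes $\sum_{i,w}p_i^w\xi_i^w$ over $\Pi$.

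Suppose $\xi_i^w>\xi_j^w$ for two members who sign $w$. Then $p_i^w=M$, since otherwise we could raise $p_i^w$ and lower $p_j^w$ by the same amount. But $p_i^w=M$ implies $\xi_i^w=0$, a contradiction. So all members who sign $w$ share a common value $\xi^w$. Define
\[
 \Psi=\{x\in E\cap L:\xi^x>0\}\cup\{y\in E\cap L':\xi^y=1\}.
\]

View $\xi_i$ as the mean of a lottery over demanded portfolios. If $|E_i|\le1$, then $\Psi_i$ is in its support. Otherwise, $E_i=\{x,y\}$ with $x\in L$ and $y\in L'$. If $\xi^x=0$ or $\xi^y=1$, one coordinate is constant on the support, and $\Psi_i$ again lies in the support. In the remaining case, $\Psi_i=\{x\}$, some portfolio in the support contains $x$, and some portfolio in it omits $y$. Either $\{x\}$ is demanded, or both $\{x,y\}$ and $\varnothing$ are. In the latter case, HIR makes $\{x\}$ at least as good as $\varnothing$, so $\{x\}$ is demanded too. Thus $(\Psi,\mathbf p)$ is an equilibrium.

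\emph{Step 2: deviations from limits of equilibria.}
Let $(\Psi,\mathbf p^n)$ be equilibria with parameters $P_n$, and suppose that the prices on $\Psi$ converge to $\mathbf t$. The plan $(\Psi,\mathbf t)$ is funded and individually rational. Consider a funded deviation $(\hat\Psi,\hat{\mathbf t},Z)$ from it. For $i\in G\cap\N(Z)$ and large $n$, continuity and optimality of demand give
\[
 \V_i\bigl(\hat\Psi_i,-\hat t_i(Z)-p_i^n(\hat\Psi\setminus Z)\bigr)
 >\V_i\bigl(\Psi_i,-p_i^n(\Psi)\bigr)
 \ge\V_i\bigl(\hat\Psi_i,-p_i^n(\hat\Psi)\bigr).
\]
Monotonicity implies $\hat t_i(Z)<p_i^n(Z)$. Summing over these members yields
\[
 \sum_{w\in Z}\hat t_G^w<\sum_{w\in Z}p_G^{w,n}.
\]
For each $w\in Z$ other than the link, $\hat t_G^w\ge\beta^w=p_G^{w,n}$. Hence there is a link, and
\begin{equation}\label{eq:threshold}
 e\in Z,\qquad \hat t_G^e<P_n\quad\text{for all large }n.
\end{equation}
If there is no link, any equilibrium, viewed as a constant sequence, therefore supplies $y^\circ$.

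\emph{Step 3: the offer set.}
Suppose there is a link. At $P=n_eM$, all prices of $e$ equal $M$, so every equilibrium omits $e$. Let $\pi\in[-\infty,n_eM]$ be the infimum of the parameters at which some equilibrium omits $e$, and set $S=\{P\in\R:P\le\pi\}$.

To construct $y^\circ$, take equilibria that omit $e$, with parameters tending to $\pi$. To construct $y^P$ for $P\in S$, take equilibria with parameters $P-1/n$. These execute $e$, by the definition of $\pi$. In either case, pass to a subsequence with a constant set $\Psi$. Each price on $\Psi$ is at most $M$, and the total price of each $w\in\Psi$ converges. The prices on $\Psi$ are thus bounded and converge along a further subsequence. Take the limit as the required plan. In both constructions $\lim_nP_n\le\pi$, so \eqref{eq:threshold} shows that every funded deviation has $e\in Z$ and $\hat t_G^e\in S$. In particular, there is none if $\pi=-\infty$. Hence $G$ is solvable.

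\subsection{Proof of Proposition~\ref{prop:quasi-none}}

Assign a surplus $s^w>0$ to each $w\in O$:
\begin{center}
\begin{tabular}{@{}cl@{}}
\toprule
Type & Surpluses of $w_1,\ldots,w_k$\\
\midrule
1 & $1,1,\ldots,1$\\
2 and 5 & $\tfrac12,1,\ldots,1$\\
3 & $4,3,4,3$\\
4 & $1,3,4$\\
\bottomrule
\end{tabular}
\end{center}
Let $\mathrm v_i(\Phi)=\sum_{w\in\Phi}s^w/|\N(w)|$ if $\Phi$ is admissible, and $\mathrm v_i(\Phi)=-\infty$ otherwise. For an ordinary agent, subsets of admissible portfolios are admissible. The submodular inequality then holds with equality when the union of the two portfolios is admissible, and trivially when it is not.

Call $\sigma_i^w=s^w/|\N(w)|-t_i^w$ agent $i$'s \emph{share} in $w$. A contract for $w$ is any division of $s^w$ into real shares. An agent with an admissible portfolio obtains the sum of its shares. If these are all nonnegative, its bundle is individually rational.

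Suppose a setwise stable outcome executes $\Psi$. Then $\Psi$ is feasible, and every agent's utility is nonnegative. A share is nonnegative whenever its holder can drop that contract and retain an admissible portfolio. The only possible negative share is thus that of $c$ in $w_1$, in types 4 and~5, when $c$ holds both of its agreements in $O$. In particular, every signatory of an agreement in $O\setminus\Psi$ has only nonnegative shares.

Let $w\in O\setminus\Psi$ and $D\subseteq\Psi$, and suppose $(\Psi\setminus D)\cup\{w\}$ is admissible for every signatory of $w$. Then
\begin{equation}\label{eq:cover}
 s^w\le\sum_{i\in\N(w)}\ \sum_{v\in D_i}\sigma_i^v.
\end{equation}
Otherwise, we could divide $s^w$ so that each signatory receives strictly more than its shares in $D$. Signing $w$ and dropping $D$ would raise each signatory's utility and leave all its shares nonnegative, which is a setwise block. The case $D=\varnothing$ shows that no agreement can be added to $\Psi$ without losing feasibility. We now contradict \eqref{eq:cover} for each type.

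\emph{Type 1.} Here $\Psi=\{v\}$. Some agent has a positive share in $v$, and this agent does not sign some $w\in O$. The signatories of $w$ hold less than $1$ in total, which contradicts \eqref{eq:cover} with $D=\{v\}$.

\emph{Type 2.} For each $w\in O\setminus\Psi$, apply \eqref{eq:cover} with $D$ equal to the set of its two neighbors on the cycle, intersected with $\Psi$. Sum these inequalities. For $v\ne w_1$, the two cycle neighbors of $v$ have no common signatory, so each share in $v$ is counted at most once. Each share in $w_1$ is counted at most twice, and $s^{w_1}=\frac12$. The right-hand side is therefore at most $|\Psi|$. Since the cycle is odd, at least $|\Psi|+1$ of its agreements are absent. The left-hand side is thus at least $|\Psi|+\frac12$, a contradiction.

\emph{Type 3.} By \eqref{eq:feasible}, $\Psi$ is $12$, $23$, $24$, or $13$. In the first three cases, an agreement with surplus $4$ can replace one with surplus $3$, through $12\to13$, $23\to13$, and $24\to12$. Each move contradicts \eqref{eq:cover}. For $\Psi=13$, apply \eqref{eq:cover} to $w_2$ with $D=\{w_1\}$, to $w_2$ with $D=\{w_3\}$, and to $w_4$ with $D=\{w_1,w_3\}$. Since $\N(w_2)\cap\N(w_4)=\varnothing$, no share is counted twice. Summing gives $9\le8$.

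\emph{Type 4.} Here $\Psi$ is $12$ or $13$. If $\Psi=12$, replacing $w_2$ by $w_3$ gives $4\le3$. If $\Psi=13$, apply \eqref{eq:cover} to $w_2$ with $D=\{w_1\}$ and with $D=\{w_3\}$. Both are permitted because $c\notin\N(w_2)$. The signatories of $w_2$ then have total utility at least $6$. But total utility is $5$, and no agent's utility is negative.

\emph{Type 5.} Write $k=2m$, and let $n$ be the number of the agreements $w_2,\ldots,w_{k-1}$ that belong to $\Psi$. Apply \eqref{eq:cover} to every $w\in O\setminus\Psi$, except to $w_k$ when $w_1\notin\Psi$. In each case, let $D$ consist of the executed neighbors of $w$ on the path $w_1,\ldots,w_k$. Sum the inequalities. The cycle is chordless, so no share is counted twice. Only agents whose shares are all nonnegative appear, and all other agents have nonnegative utility. The right-hand side is therefore at most the total surplus of $\Psi$. There are three cases.
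\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
$\Psi\cap\{w_1,w_k\}$ & Bound on $n$ & Left-hand side & Surplus of $\Psi$\\
\midrule
$\varnothing$ & $n\le m-1$ & $2m-2-n+\frac12$ & $n$\\[2pt]
$\{w_1\}$ & $n\le m-1$ & $2m-2-n+1$ & $n+\frac12$\\[2pt]
$\{w_1,w_k\}$ & $n\le m-2$ & $2m-2-n$ & $n+\frac32$\\
\bottomrule
\end{tabular}
\end{center}
In every row, the left-hand side exceeds the surplus by at least $\frac12$. This contradiction completes the proof.

\subsection{Proof of Proposition~\ref{prop:del-transfers}}

Let $C$ be the set of covered agents other than $r$. We first show that, for $i\in C$ and $\Psi_i\ne\varnothing$,
\begin{equation}\label{eq:del-claim}
 \V_r(\Psi,z)\ge\V_r(\varnothing,0)
 \quad\Longrightarrow\quad
 \N(\Psi)=\{r,i\}\ \text{ and }\ |z|\le b.
\end{equation}
Suppose first that $\N(\Psi)\ne\{r,i\}$ or $z>b$. We construct an outcome $Y$ that executes $\Psi$, gives $r$ net receipt $z$, and makes $i$ pay more than $b$. Take $K>b+|z|$.
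\begin{itemize}
 \item If $\Psi\ne\Psi_i$, let $i$ pay $K$ to $r$ under $\Psi_i$, and let $r$ pay $K-z$ to other agents under $\Psi\setminus\Psi_i$.
 \item If $\Psi=\Psi_i$ and there is a third signatory, let $i$ pay $K$, let $r$ receive $z$, and let the third signatory receive $K-z$.
 \item If $\N(\Psi)=\{r,i\}$ and $z>b$, let $i$ pay $z$ to $r$.
\end{itemize}
In each case $\varnothing\succ_iY_i$, so DEL gives $Y\setminus Y_i\succ_rY$. In the first case, $r$ pays more than $b$ in $Y\setminus Y_i$. In the other two, $Y\setminus Y_i$ is empty. Hence $\varnothing\succ_rY$ in all three cases. Finite willingness to pay excludes $z<-b$, which completes the proof of \eqref{eq:del-claim}.

An individually rational outcome therefore either involves no agent in $C$ or involves only $r$ and one agent $i\in C$. For outcomes of the first kind, delete $C$ and all agreements that its members sign. The remaining agents form a regulated group in which only $r$ may fail HIR. Lemma~\ref{lem:limit}, with no link and $Q^w=\{0\}$, shows that $r$'s maximum over these outcomes is attained.

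For $i\in C$, consider all outcomes that involve no agents other than $r$ and $i$, including the empty one. By \eqref{eq:del-claim}, those that $r$ weakly prefers to $\varnothing$ give it a net receipt in $[-b,b]$. By continuity, $r$'s utility attains a maximum over this family. The family is closed under taking subsets, so a maximizer is individually rational for $r$, and hence for $i$ by DEL. The best of these finitely many maximizers is optimal for $r$ among all individually rational outcomes.

Finally, suppose $Y^*$ setwise blocks an optimal outcome. It is individually rational for the signatories of new contracts, who include $r$. It is individually rational for all other agents by HIR or by DEL. Since $r$ is strictly better off, this contradicts optimality.

\begin{thebibliography}{99}
\small
\bibitem[Adachi(2000)]{A00}
Adachi, H. (2000). On a characterization of stable matchings. \emph{Economics Letters} 68, 43--49.

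\bibitem[Baldwin et~al.(2023)]{BJKT23}
Baldwin, E., R. Jagadeesan, P. Klemperer, and A. Teytelboym (2023). The equilibrium existence duality. \emph{Journal of Political Economy} 131, 1440--1476.

\bibitem[Bando and Hirai(2021)]{BH21}
Bando, K., and T. Hirai (2021). Stability and venture structures in multilateral matching. \emph{Journal of Economic Theory} 196, 105292.

\bibitem[Boros and Gurvich(1996)]{BG96}
Boros, E., and V. Gurvich (1996). Perfect graphs are kernel solvable. \emph{Discrete Mathematics} 159, 35--55.

\bibitem[Burlet and Fonlupt(1984)]{BF84}
Burlet, M., and J. Fonlupt (1984). Polynomial algorithm to recognize a Meyniel graph. \emph{Annals of Discrete Mathematics} 21, 225--252.

\bibitem[Danilov et~al.(2001)]{DKM01}
Danilov, V., G. Koshevoy, and K. Murota (2001). Discrete convexity and equilibria in economies with indivisible goods and money. \emph{Mathematical Social Sciences} 41, 251--273.

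\bibitem[Demange(2004)]{D04}
Demange, G. (2004). On group stability in hierarchies and networks. \emph{Journal of Political Economy} 112, 754--778.

\bibitem[Echenique and Oviedo(2006)]{EO06}
Echenique, F., and J. Oviedo (2006). A theory of stability in many-to-many matching markets. \emph{Theoretical Economics} 1, 233--273.

\bibitem[Fleiner(2003)]{F03}
Fleiner, T. (2003). A fixed-point approach to stable matchings and some applications. \emph{Mathematics of Operations Research} 28, 103--126.

\bibitem[Hatfield et~al.(2013)]{HKNOW13}
Hatfield, J.~W., S.~D. Kominers, A. Nichifor, M. Ostrovsky, and A. Westkamp (2013). Stability and competitive equilibrium in trading networks. \emph{Journal of Political Economy} 121, 966--1005.

\bibitem[Huang(2022)]{H22}
Huang, C. (2022). Firm-worker hypergraphs. arXiv:2211.06887.

\bibitem[Huang(2023)]{H23}
Huang, C. (2023). Multilateral matching with scale economies. arXiv:2310.19479.

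\bibitem[Huang(2025)]{H25}
Huang, C. (2025). Matching to two sides. arXiv:2509.10942.

\bibitem[Huang(2026)]{H26}
Huang, C. (2026). Stable matching under regulation. arXiv:2610.34412.

\bibitem[Kaneko and Wooders(1982)]{KW82}
Kaneko, M., and M.~H. Wooders (1982). Cores of partitioning games. \emph{Mathematical Social Sciences} 3, 313--327.

\bibitem[Klaus and Walzl(2009)]{KW09}
Klaus, B., and M. Walzl (2009). Stable many-to-many matchings with contracts. \emph{Journal of Mathematical Economics} 45, 422--434.

\bibitem[Le~Breton et~al.(1992)]{LOW92}
Le Breton, M., G. Owen, and S. Weber (1992). Strongly balanced cooperative games. \emph{International Journal of Game Theory} 20, 419--427.

\bibitem[Meyniel(1976)]{M76}
Meyniel, H. (1976). On the perfect graph conjecture. \emph{Discrete Mathematics} 16, 339--342.

\bibitem[Nakamura(1979)]{N79}
Nakamura, K. (1979). The vetoers in a simple game with ordinal preferences. \emph{International Journal of Game Theory} 8, 55--61.

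\bibitem[Richardson(1953)]{R53}
Richardson, M. (1953). Solutions of irreflexive relations. \emph{Annals of Mathematics} 58, 573--590.

\bibitem[Rostek and Yoder(2020)]{RY20}
Rostek, M., and N. Yoder (2020). Matching with complementary contracts. \emph{Econometrica} 88, 1793--1827.

\bibitem[Sun and Yang(2006)]{SY06}
Sun, N., and Z. Yang (2006). Equilibria and indivisibilities: Gross substitutes and complements. \emph{Econometrica} 74, 1385--1402.
\end{thebibliography}

\end{document}
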